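# Exactly Realistic Dataset Distillation for Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridge regression model with $k$ outputs on $d$-dimensional data can be recovered exactly from $k$ synthetic points, but these points need not resemble data. If the inputs are independent real samples and only the labels are optimized, $d$ points are needed. We ask what lies between these extremes. Call a distilled dataset *$t$-realistic* if any $t$ of its inputs are distributed exactly as $t$ independent samples from the data distribution. For Gaussian data and every fixed even $t$, we prove that the smallest $t$-realistic dataset that recovers the model has size
$$k^{2/(t+2)}\,d^{\,t/(t+2)+o(1)}.$$
For $t=2$ the size is $\Theta(\sqrt{kd})$, and for $t=1$ it is $k+1$ for every data distribution with a density. The results extend to kernel ridge regression with Gaussian features, such as those of an exact normalizing flow. They also give distilled datasets in which any $t$ inputs reveal nothing about the training set.

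## 1 Introduction

Dataset distillation replaces a training set by a few synthetic examples that train an equally good model [1, 2]. For linear ridge regression (LRR), Chen, Huang and Weng [3] showed that one point per class recovers the parameters exactly, whereas $d$ points are needed in general when the inputs are fixed. They also use the freedom in their solution to bring distilled data near real images, and they offer a separate, noisy solution for privacy.

This leaves the price of realism undetermined. Can each distilled image be a genuine sample from the data distribution? Can every two, or every ten, be independent genuine samples, while the whole set still encodes the model? Then no test applied to that many images could distinguish them from real data. Table 1 gives the answer.

**Table 1:** Points needed to recover a rank-$k$ linear model on Gaussian data in $\mathbb R^d$.

| Requirement on the inputs | Size | Source |
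|---|---|---|
| None | $k$ | [3, Theorem 4.1] |
| Each is a real sample | $k+1$ | Proposition 4.2 |
| Any two are independent real samples | $\Theta(\sqrt{kd})$ | Theorem 4.3 |
| Any $t$ are, for fixed even $t$ | $k^{2/(t+2)}d^{t/(t+2)+o(1)}$ | Theorem 4.3 |
| All are | $d$ | [3, Theorem 4.2] |

The contributions are the following.

- In Sec. 4 we determine the optimal exponent for every even $t$, uniformly in $k$. The main step constructs $t$-wise independent Gaussian vectors that always satisfy $k$ independent linear relations. We also show that much smaller realistic datasets cannot even approximate a well-conditioned model.
- In Sec. 5 we treat kernel ridge regression (KRR) and Gaussian mixtures. We give a data distribution for which $t=2$ already rules out all compression.
- In Sec. 6 we derive perfect privacy for any $t$ inputs and show that soft labels are necessary.

## 2 Related works

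**Theory of dataset distillation.** Izzo and Zou [4] and Maalouf et al. [5] bound the size of distilled sets for linear and kernel models. The closest work is [3], which supplies both ends of Table 1. Its Corollary 4.1.1 minimizes a distance between regularized pseudoinverses and gives no guarantee on the distribution of the images. For weighted selection of real examples, Zhang [6] obtains the worst-case threshold $(k+1)d$. Realism has also been pursued empirically [7, 8]. We know of no earlier size bound under a prescribed joint law for every $t$ inputs.

**Limited independence.** Random graphs with $t$-wise independent edges can behave very differently from fully random ones [9]. There, a bounded number of scalar entries are independent. Our requirement fixes the joint law of $t$ entire vectors, which imposes infinitely many moment conditions. The last step of our proof adapts the repair of almost independent distributions by mixing [10, 11]. Negative Wishart spikes are used for approximate quiet planting in [12]. The matrix in our proof for $t=2$ is a version of the nearly orthogonal configurations of Bukh and Cox [13]. Our lower bound uses the classical trace method.

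## 3 Preliminaries

### 3.1 Dataset Distillation for Ridge Regression

Let $W\in\mathbb R^{k\times d}$ be the trained model, of rank $k<d$, and let $V$ be its row space. A distilled dataset has inputs $X_S=[x_1,\dots,x_m]$ and labels $Y_S\in\mathbb R^{k\times m}$. It trains the model
$$W_S=Y_S(X_S^\top X_S+\lambda_SI)^{-1}X_S^\top,$$
with $W_S=Y_SX_S^+$ when $\lambda_S=0$. The rows of $W_S$ lie in the span of the inputs, and every matrix with this property arises from some labels. Thus, as in [3, Theorem 4.2],
$$\text{some labels give }W_S=W\quad\Longleftrightarrow\quad V\subseteq\operatorname{span}(x_1,\dots,x_m).\tag{1}$$
When $\lambda_S=0$, the labels $y_i=Wx_i$ work.

### 3.2 Realistic Distilled Data

Let $\mu$ be the data distribution, known to the distiller. A random distilled dataset is **exact** if $W_S=W$ almost surely. It is **$t$-realistic** if any set of at most $t$ inputs is independent, each input having law $\mu$. Let $m_t$ be the smallest size of an exact $t$-realistic dataset. It is nondecreasing in $t$. If $\mu$ has a density, independent samples show that $m_t\le d$.

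The *corank* of a family of vectors is their number minus their rank.

## 4 Realistic Distillation for Linear Ridge Regression (LRR)

### 4.1 Reduction to Linear Dependence

To make the inputs span $V$, it suffices to make them linearly dependent modulo $V$.

**Lemma 4.1.** *Let $\mu$ have a density, and let $U\supseteq V$ be a subspace of dimension $r$. Suppose $u_1,\dots,u_m\in\mathbb R^d/U$ are $t$-wise independent, each follows the image of $\mu$, and their corank is almost surely at least $r$. Then $m_t\le m$.*

**Proposition 4.2.** *If $\mu$ has a density, then $m_1=k+1$.*

The $k+1$ inputs in this construction agree modulo $V$, so any two of them expose it. Preventing this has a polynomial cost.

### 4.2 The Optimal Size

**Theorem 4.3.** *Let $\mu$ be a centered nondegenerate Gaussian and let $t=2s\ge2$. For every $W$ of rank $k$ and every $\varepsilon>0$,*
$$c\,k^{\frac1{s+1}}d^{\frac s{s+1}}\ \le\ m_t\ \le\ C_{t,\varepsilon}\,k^{\frac1{s+1}}d^{\frac s{s+1}+\varepsilon},$$
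*where $c>0$ is an absolute constant. For $t=2$ the upper bound holds with $\varepsilon=0$.*

The upper bound follows from Lemma 4.1 and the next result.

**Theorem 4.4.** *Let $t=2s\ge2$, $\varepsilon>0$ and $1\le k\le N$. There is a $t$-wise independent family of at most $C_{t,\varepsilon}k^{1/(s+1)}N^{s/(s+1)+\varepsilon}$ standard Gaussian vectors in $\mathbb R^N$ whose corank is almost surely at least $k$. For $t=2$ one may take $\varepsilon=0$.*

*Proof sketch.* The full proof is in Appendix B. For $t\ge4$, we write the Gram matrix of independent vectors as a Wishart matrix with a random covariance. We move $k$ eigenvalues of this covariance to zero while preserving its first $t+1$ power sums. This still distorts the law of $t$ vectors too much for a direct repair. The leading distortion, however, is a sum of polynomials indexed by connected graphs, and two auxiliary blocks of vectors cancel it. The remainder is small enough to remove exactly. □

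**Discussion.** For fixed $k$, the exponents of $d$ at $t=2,4,6,\dots$ are $1/2,2/3,3/4,\dots$. Every fixed level of realism therefore permits polynomial compression. Since $c$ is absolute, $t\ge\log d$ forces $m_t=\Omega(d)$.

### 4.3 Below the Optimal Size

**Theorem 4.5.** *Let $\mu=\mathcal N(0,I_d)$ and $2s\le m\le d$. Every $2s$-realistic dataset of size $m$, with any labels and any $\lambda_S$, satisfies*
$$\mathbb E\|W_S-W\|_F^2\ \ge\ \Big(1-\frac{2m}d\Big)\|W\|_F^2-m\Big(\frac{Cm}d\Big)^s\|W\|_2^2,$$
*where $C$ is an absolute constant.*

If $W$ has bounded condition number and $m=o(k^{1/(s+1)}d^{s/(s+1)})$, the error is at least $(1-o(1))\|W\|_F^2$. To leading order, such a dataset does no better than the zero predictor.

## 5 Kernel Ridge Regression (KRR) and Other Distributions

For KRR with a feature map $\phi:\mathbb R^d\to\mathbb R^p$, condition (1) applies to the features.

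**Corollary 5.1.** *If $\phi(x)$ is a centered nondegenerate Gaussian when $x\sim\mu$, then Theorem 4.3 holds for KRR with $p$ in place of $d$.*

This covers the invertible networks of [3, Example 5.1] when they are exact normalizing flows for $\mu$. The distribution $\mu$ itself can be far from Gaussian. For LRR we can also allow class structure.

**Corollary 5.2.** *The upper bounds of Theorem 4.3 hold when $\mu$ is a mixture of at most $k$ Gaussians with a common nondegenerate covariance.*

Unlike the case $t=1$, a density alone is not enough.

**Proposition 5.3.** *For all $1\le k<d$, there are a density $\mu$ and a rank-$k$ model $W$ with $m_2=d$.*

## 6 Applications

### 6.1 Perfect Privacy of Any $t$ Inputs

Suppose $\mu$ is public and fixed, and use the same size $m$ for all $W$. Any $t$ distilled inputs then have law $\mu^{\otimes t}$, whatever training set produced $W$. If $W$ has rank below $k$, enlarge $V$ first. Releasing these inputs without labels is therefore $(0,0)$-differentially private. Theorem 6.2 of [3], which also hides the labels, states an $(\epsilon,\delta)$ guarantee for one row at a time.

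With the labels $y_i=Wx_i$, any $t$ examples disclose exactly as much as $t$ random queries to the model. The full labeled dataset reveals $W$.

### 6.2 Soft Labels Are Necessary

**Proposition 6.1.** *Let $\mu$ have a density and fix $\lambda_S\ge0$. Suppose an exact dataset has pairwise independent examples $(x_i,y_i)$ with finite fourth moments and $x_i\sim\mu$. Then $\lambda_S=0$ and $y_i=Wx_i$ almost surely.*

## 7 Conclusion and Future Works

Exact realism interpolates between the sizes $k$ and $d$ of [3], and we have found the exponent at every even level. For odd $t\ge3$ we obtain only $m_{t-1}\le m_t\le m_{t+1}$. For even $t\ge4$, it remains to remove the factor $d^\varepsilon$ and to find an efficient sampler, since our proof establishes only existence.

# Appendices

Besides standard concentration inequalities, we use the following facts. Let $Z$ be a $D\times n$ standard Gaussian matrix with $n\le D$.

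- **(G1)** With probability at least $1-2e^{-u^2/2}$, all singular values of $Z$ are within $\sqrt n+u$ of $\sqrt D$ [14].
- **(G2)** If $n\to\infty$ and $n/D\to0$, the spectral distribution of $(Z^\top Z-DI)/\sqrt{nD}$ converges in probability to the semicircle law on $[-2,2]$ [15].
- **(G3)** A polynomial $Q$ of degree $j$ in Gaussian variables satisfies $\|Q\|_q\le(q-1)^{j/2}\|Q\|_2$ for $q\ge2$ [16, Chapter 5].
- **(G4)** A product of Wick monomials is a sum over partial matchings that join factors of different monomials. Each term is the product of the covariances of the matched pairs, times the Wick monomial of the unmatched factors [16, Chapter 3].

## A Proofs for Dataset Distillation

**Proof of Lemma 4.1.** Given the $u_i$, draw the $x_i$ independently, each from $\mu$ conditioned on $x_i+U=u_i$. These inputs are $t$-realistic. Choose a rank-$r$ matrix $B\in\mathbb R^{m\times r}$, depending only on the $u_i$, with $[u_1,\dots,u_m]B=0$. Given the $u_i$, the matrix $X_SB$ has a density on $U^r$, since it is a surjective affine image of a variable with a density. Its columns almost surely span $U$, and (1) applies. □

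**Proof of Proposition 4.2.** Apply Lemma 4.1 with $U=V$ and $u_1=\dots=u_{k+1}$. Conversely, if $m\le k$, then (1) forces every input into $V$, which has measure zero. □

**Proof of Theorem 4.5.** Let $P$ project onto the span of the inputs. Since $W_S=W_SP$,
$$\|W_S-W\|_F^2\ge\|W\|_F^2-\|WP\|_F^2.$$
Let $\Pi$ project onto the left singular vectors of $X_S$ with $0<\sigma^2<d/2$, and put $E=X_S^\top X_S/d-I$. Then $P\preceq\frac2dX_SX_S^\top+\Pi$ and $\operatorname{rank}\Pi\le4^s\operatorname{tr}E^{2s}$. Hence
$$\mathbb E\|WP\|_F^2\le\frac{2m}d\|W\|_F^2+4^s\|W\|_2^2\,\mathbb E\operatorname{tr}E^{2s}.$$
Each term of $\operatorname{tr}E^{2s}$ involves at most $2s$ inputs, so its expectation is the same as for independent inputs. Integrating (G1) and using $s\le m\le d$ gives $\mathbb E\operatorname{tr}E^{2s}\le m(Cm/d)^s$. □

**Proof of Theorem 4.3.** Condition (1) is invariant under linear changes of variables and depends only on $V$. We may thus assume that $\mu=\mathcal N(0,I)$ and that $W$ has orthonormal rows.

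For the lower bound we may assume $m<d/4$. If $m<2s$, the inputs are independent and (1) fails. Otherwise Theorem 4.5 gives $k/2\le m(Cm/d)^s$, as required.

For the upper bound, use $m=d$ if $k>d/2$. Otherwise apply Theorem 4.4 with $N=d-k$ and Lemma 4.1 with $U=V$. □

**Proof of Corollaries 5.1 and 5.2.** Realistic inputs have realistic features. Conversely, given realistic features, draw each input independently from $\mu$ conditioned on its feature. This proves Corollary 5.1.

For Corollary 5.2, let $U$ be spanned by $V$ and the means, so that $r=\dim U\le2k$. The image of $\mu$ modulo $U$ is a centered Gaussian. Repeat the upper bound argument with $r$ in place of $k$. □

**Proof of Proposition 5.3.** Let $x=(1,u,\dots,u^{d-1})+\sigma z$, with $u$ uniform on $[0,1]$ and $z$ independently uniform in the unit ball. Choose $W$ with $e_d\in V$. Among $m<d$ pairwise independent inputs, the second coordinates are $1/(2d^2)$-separated with probability at least $1/2$. On this event, for small $\sigma$, the first $m$ rows of $X_S$ form an invertible perturbation of a Vandermonde matrix. Hence $e_d$ is not in the span of the inputs. □

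**Proof of Proposition 6.1.** The normal equations give $\sum_i(y_i-Wx_i)x_i^\top=\lambda_SW$. Variances add under pairwise independence, so each summand is almost surely constant. A nonzero constant would confine $x_i$ to a line. Every summand therefore vanishes. □

## B Proof of Theorem 4.4

### B.1 Common Tools

The *trivial family* of $N+k\le2N$ independent vectors has corank $k$. We may therefore assume that $N$ is large.

Write $\gamma=\mathcal N(0,I_N)$. All densities and $L^q$ norms of tuples are taken with respect to products of $\gamma$. For a family with Gram matrix $G$, put $g=(G-NI)/\sqrt N$. In this appendix a subscript $S$ restricts to an index set, and $|\cdot|$ on matrices is the Frobenius norm.

**Lemma B.1.** *If $m$ vectors are $t$-wise independent with law $\gamma$ and have corank at least $k$ with probability $p>0$, then $C_{t,p}m$ vectors suffice for probability one.*

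*Proof.* A union of boundedly many independent copies succeeds with probability at least $1/2$. Write its law as $(\pi_0+\pi_1)/2$, with $\pi_1$ supported on success. Draw $\xi\in\{0,1\}^{t+1}$ uniformly among strings of odd weight. Given $\xi$, draw $t+1$ independent blocks with laws $\pi_{\xi_i}$. Any $t$ blocks are independent with law $(\pi_0+\pi_1)/2$, and at least one block succeeds. □

Let $\mathrm{Wis}(D,\Sigma)$ be the law of $Z^\top Z$ when $Z$ has $D$ independent $\mathcal N(0,\Sigma)$ rows. Fix $n,M\le N$ and $D=N+M$. For an $n\times n$ matrix $\Sigma\succeq0$, let $\nu_\Sigma$ be the $O(N)$-invariant law of $n$ vectors in $\mathbb R^N$ with Gram matrix distributed as $\mathrm{Wis}(D,\frac ND\Sigma)$. Their corank is at least that of $\Sigma$.

**Lemma B.2.** *Let $|S|$ be bounded, and suppose $A=\sqrt N(\Sigma_S-I)$ satisfies $|A|\le1$. Under $\nu_\Sigma$, the tuple $x_S$ has density $\ell_Ae^{\psi}$, where $\ell_A\le C$ is a normalizing constant and*
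$$\psi=\frac M2\Big[\log\det\Big(I+\frac{g_S}{\sqrt N}\Big)-\frac{\operatorname{tr}g_S}{\sqrt N}\Big]+\frac D{2N}\operatorname{tr}(\Sigma_S^{-1}Ag_S)\ \le\ C|g_S|.$$

*Proof.* An invariant law is determined by the law of its Gram matrix. The density is thus the ratio of the densities of $\mathrm{Wis}(D,\frac ND\Sigma_S)$ and $\mathrm{Wis}(N,I)$. This ratio is proportional to
$$\det(G_S)^{M/2}\exp\big(-\tfrac12\operatorname{tr}[(\tfrac DN\Sigma_S^{-1}-I)G_S]\big),$$
which gives the formula. The bracket in $\psi$ is nonpositive. Finally, $\psi\ge-C$ on a bounded set of $g_S$ of Gaussian probability at least $1/2$, so $\ell_A\le C$. □

### B.2 The Case $t=2$

Choose a power of two $q$ with $2k\le q<4k$. The Sylvester Hadamard matrix $H$ of order $q$ has eigenvalues $\pm\sqrt q$, each with multiplicity $q/2$. Let $n=O(\sqrt{kN})$ be the least multiple of $q$ with $n\ge2\sqrt{qN}$. If $n>N$, use the trivial family. Otherwise take $M=N$ and
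$$\Sigma=I-\frac{\sqrt q}n\,H\otimes\mathbf 1\mathbf 1^\top,\qquad\mathbf 1\in\mathbb R^{n/q}.$$
This matrix is positive semidefinite with corank $q/2\ge k$, and $|A|\le1$ for every pair $S$. Since $\log(1+u)-u\le-c\min(u^2,|u|)$ for $u>-1$, Lemma B.2 gives
$$\psi\le-c\min(|g_S|^2,\sqrt N|g_S|)+C|g_S|\le C'.$$
Thus every pair under $\nu_\Sigma$ has density at most an absolute constant $C_0\ge1$.

Permute these vectors at random and multiply them by independent random signs. The cosine of a pair then has a symmetric law $\lambda_1\le C_0\lambda$, where $\lambda$ is the corresponding law for independent Gaussians. Write $\lambda=p\lambda_1+(1-p)\lambda_2$, with $p=1/(2C_0)$ and $\lambda_2$ a symmetric probability law.

With probability $p$, use this family. Otherwise draw $\varrho\sim\lambda_2$ and use a randomly rotated family with Gram matrix $(1-|\varrho|)I+|\varrho|\mathbf 1\mathbf 1^\top$, again with random signs. Finally rescale all vectors to independent $\chi_N$ lengths. Every pair now has law $\gamma^2$, and the corank is at least $k$ with probability at least $p$. Apply Lemma B.1. □

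### B.3 Setup for $t=2s\ge4$

Assume $\varepsilon<1$. Constants may depend on $t$ and $\varepsilon$. Set
$$M=\lceil N^{1-\varepsilon/3}\rceil,\qquad\tau=M/N,\qquad n=\lceil\tau^{-1}(kN^s)^{1/(s+1)}\rceil.$$
If $n>\tau^2N$, the trivial family meets the bound. Assume $n\le\tau^2N$. We will construct $O(n)$ vectors. Put
$$b=\sqrt N/n,\qquad\delta=kb^{2s+2},\qquad\eta=\tau n^{-s}.$$
We have $kN^s\le(\tau n)^{s+1}$, and hence $N\le(\tau n)^{3/2}$ because $s\ge2$. It follows that
$$k\le\tau n,\qquad b\le1,\qquad\delta\le\tau n^{-(t-1)/2}=\eta\sqrt n,\qquad\delta^2\le\eta.\tag{2}$$

A quantity is *negligible* if it is $O(N^{-K})$ for every fixed $K$. An event is *overwhelming* if it fails with probability $O(e^{-N^c})$. Polynomials in the vectors are understood to be $O(N)$-invariant and of bounded degree. We need three more definitions.

- A family is **good** if $|g_{ij}|\le\log N$ for all $i,j$.
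- A polynomial in at most $t$ vectors is **small** if it equals $\sum_TP_T(x_T)$, summed over index subsets, for polynomials with $\|P_T\|_2\le C\tau n^{-|T|/2}$.
- An invariant law is **tame** if every marginal with $|S|\le t+2$ has density at most $Ce^{C|g_S|}$.

**Lemma B.3.** *Let $|S|\le t$.*

1. *A polynomial in $x_S$ is a polynomial in $g_S$, and its $L^2$ norm is comparable to its largest coefficient in $g_S$.*
2. *Let $Q$ be a polynomial in any number of independent Gaussian vectors, with $\|Q\|_2\le C\tau$. Given a good $x_S$, every fixed conditional moment of $|Q|$ is bounded, and every fixed positive conditional moment of $|Q|\mathbf 1_{|Q|>1/2}$ is negligible.*
3. *For a tame law on at most $3N$ vectors, families that are not good contribute negligibly to the marginal density at every good $x_S$.*

*Proof.* (1) Orthogonal invariants are polynomials in inner products. The moments of $(g_{ij})_{i\le j}$ on $S$ converge to those of a nondegenerate Gaussian. The norms are therefore uniformly equivalent on this finite-dimensional space.

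(2) For even $q$, the invariant polynomial $\mathbb E[Q^q\mid x_S]$ has degree $O(q)$, and its norm is at most $C_q\tau^q$ by (G3). By part 1, it is at most $C_q(\tau\log^CN)^q$ on good tuples. Take $q$ arbitrarily large.

(3) Fix $\{i,j\}\not\subseteq S$. The contribution of $|g_{ij}|>\log N$ is at most
$$C\,\mathbb E_\gamma\big[e^{C|g_{S\cup\{i,j\}}|}\mathbf 1_{|g_{ij}|>\log N}\mid x_S\big]\le N^Ce^{-c\log^2N}.$$
Here we used Hölder's inequality and the fact that each entry outside $g_S$ has conditional moment generating function at most $e^{Cu^2}$ for $|u|\le c\sqrt N$. Sum over $i,j$. □

For a multigraph $\Gamma$ with $e$ edges, possibly with loops and with no isolated vertices, define the Wick polynomial
$$h_\Gamma=N^{-e/2}:\!\prod_{ij\in\Gamma}\langle x_i,x_j\rangle\!:.$$
It has mean zero in each of its vectors separately. For bounded $e$, (G4) gives $\|h_\Gamma\|_2\le C$, because each complete matching of two copies leaves at most $e$ free coordinate sums.

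### B.4 Planting the Linear Relations

Let $Z=OF^{1/2}$ be the polar decomposition of a $D\times n$ standard Gaussian matrix. The frame $O$ is independent of $F=Z^\top Z$. Let subscripts 1 and 2 denote the first $N$ and the last $M$ rows, and put $B=O_1^\top O_1$.

The matrices $Z_1^\top Z_1=F^{1/2}BF^{1/2}$ and $B^{1/2}FB^{1/2}$ have the same spectrum and conjugation-invariant laws. They therefore have the same law. With $\Sigma=(1+\tau)B$, this says
$$\mathbb E\,\nu_\Sigma=\gamma^n.\tag{3}$$
Let $a_1,\dots,a_n\in[-b,b]$ be the eigenvalues of $b(\Sigma-I)$, and put $p_j(a)=\sum_ia_i^j$.

**Lemma B.4.** *On an overwhelming event $\mathcal E$, we have $|p_1(a)|\le\tau^{1/4}$ and $\max_i|a_i|\le C\sqrt{\tau/n}$, and there is $a'\in[-b,b]^n$ such that:*

1. *$k$ entries of $a'$ equal $-b$, another $k$ equal $b$, and the rest are $O(\sqrt{\tau/n})$;*
2. *$p_j(a')=p_j(a)$ for $j\le2s+1$.*

*Proof.* Each $1-B_{ii}$ is distributed as $\chi_M^2/(\chi_M^2+\chi_N^2)$. Chi-square tail bounds give $\sqrt N|\Sigma_{ii}-1|\le\tau^{1/4}$ except with probability $Ce^{-c/\sqrt\tau}$. Averaging over $i$ bounds $p_1$.

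Let $\xi_i$ be the eigenvalues of $(Z_2^\top Z_2-MI)/\sqrt{nM}$. By (G1), overwhelmingly $|\xi_i|\le C$ and $\|F/D-I\|\le C\sqrt{n/N}$. We have
$$\Sigma-I=\tau I-\tfrac DNF^{-1/2}Z_2^\top Z_2F^{-1/2}.$$
The min–max principle therefore gives, after ordering,
$$z_i:=a_i\sqrt{n/\tau}=-\xi_i+O(\sqrt\tau).$$

Fix $2s+1$ disjoint closed intervals of positive length in $(-2,2)$. Overwhelmingly, each contains at least $cn$ of the $z_i$. This follows from (G2), since $n/M\le\tau$, and from Gaussian concentration: for a fixed Lipschitz bump $f$, the statistic $n^{-1}\sum_if(\xi_i)$ is $O(1/n)$-Lipschitz in $Z_2$.

Reserve a group of $\lceil cn/2\rceil$ entries in each interval. Replace $2k$ other entries by $k$ copies each of $\pm\sqrt{N/(\tau n)}$. For $j\le2s+1$, this changes $p_j(z)/n$ by $O(\tau)$. Indeed, the odd powers of the new entries cancel, and $(k/n)(N/(\tau n))^s\le\tau$.

Now translate each reserved group by its own parameter. At zero, the Jacobian of $(p_j(z)/n)_{j\le2s+1}$ has entries $(j/n)\sum_{i\in\text{group}}z_i^{j-1}$. By multilinearity, its determinant is a sum of Vandermonde determinants of one sign and is bounded away from zero. The first and second derivatives are bounded. The inverse function theorem gives translations of size $O(\tau)$ that restore all these power sums. Rescale to obtain $a'$. □

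Put $a'=a$ outside $\mathcal E$. Let $\Sigma'$ have eigenvalues $1+a_i'/b\in[0,2]$ and independent Haar eigenvectors. On $\mathcal E$ its corank is at least $k$.

Fix $S$ of bounded size $r$, and let $A=\sqrt N(\Sigma_S-I)$. Let $K\sim\mathrm{Wis}(n,I_r/n)$ be independent of everything else. The polar decomposition of an $n\times r$ standard Gaussian matrix $Y$ shows that, given $a$,
$$\tilde A:=K^{1/2}AK^{1/2}\overset{\text{law}}=Y^\top\operatorname{diag}(a)Y.\tag{4}$$
The same holds for $\Sigma'$ and $a'$.

On $\mathcal E$ we have $|p_1(a')|\le\tau^{1/4}$ and $p_2(a')\le C\tau$. By (4), Bernstein's inequality and (G1), all entries of $\sqrt N(\Sigma'-I)$ are overwhelmingly at most $C\tau^{1/4}$ in absolute value. Let $\Sigma''=\Sigma'$ when this holds, and $\Sigma''=I$ otherwise. Define the **planted law** $\nu=\mathbb E\,\nu_{\Sigma''}$. It is exchangeable, is tame by Lemma B.2, and has corank at least $k$ with probability $1-o(1)$.

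**Lemma B.5.** *On good $r$-tuples with $r\le t$, the marginal density of $\nu$ is*
$$1+\mathbf 1_{r=t}\,\delta h+(\text{small})+O(N^{-t-1}).$$
*Here $h$ is symmetric and is a bounded linear combination of boundedly many $h_\Gamma$. Each $\Gamma$ is connected, has $t$ vertices, and has even degrees.*

*Proof.* **Step 1: the density is nearly a polynomial.** On good tuples, Lemma B.2 applied to $\Sigma''$ has $|\psi|\le C\tau^{1/4}\log N$. Expand the logarithm and the exponential to a sufficiently large fixed order, and average over $\Sigma''$. The density becomes $1+P+O(N^{-t-1})$, where $P$ has bounded coefficients and degree at most a constant $J\ge2s+2$ in $g_S$.

We identify $P$ from moments. For a random symmetric $r\times r$ matrix $X$, let $\mathcal M_X(U)=\mathbb Ee^{\operatorname{tr}(UX)/2}$. We regard it as a formal series in a symmetric matrix $U$, truncated at degree $J$, and all error bounds are coefficientwise. Unprimed series refer to the model with $\Sigma$, and primed series to the model with $\Sigma'$.

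Replacing $\Sigma''$ by $\Sigma'$ changes moments negligibly. By tameness, so does discarding tuples that are not good. Since $N^{-t-1}\le\eta$, (3) gives
$$\mathbb E_\gamma\big[Pe^{\operatorname{tr}(Ug_S)/2}\big]=\mathcal M'_{g_S}-\mathcal M_{g_S}+O(\eta).\tag{5}$$

**Step 2: the moments of $\tilde A$.** By (4),
$$\mathbb E\big[e^{\operatorname{tr}(U\tilde A)/2}\mid a\big]=\prod_i\det(I-a_iU)^{-1/2}=\exp\sum_j\frac{p_j(a)}{2j}\operatorname{tr}U^j.$$
On $\mathcal E$ the power sums are bounded and agree with those of $a'$ through order $2s+1$. For $2s+2\le j\le J$,
$$p_j(a')-p_j(a)=2kb^j\mathbf 1_{j\text{ even}}+O(\eta).$$
The complement of $\mathcal E$ contributes negligibly. Using $\delta^2\le\eta$, we obtain
$$\mathcal M'_{\tilde A}=(1+\Phi)\mathcal M_{\tilde A}+O(\eta),\qquad\Phi=\sum_{\substack{2s+2\le j\le J\\ j\text{ even}}}\frac{kb^j}j\operatorname{tr}U^j=O(\delta).$$

**Step 3: transfer to $g_S$.** In both models, the same linear map takes $\mathcal M_A$ to $\mathcal M_{\tilde A}$. It is the identity up to $O(n^{-1/2})$, since $K=I+O(n^{-1/2})$ in every fixed moment. Also,
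$$\begin{aligned}\mathbb E\big[e^{\operatorname{tr}(Ug_S)/2}\mid A\big]&=e^{-\sqrt N\operatorname{tr}U/2}\det\big(I-\tfrac{\sqrt N}D\Sigma_SU\big)^{-D/2}\\&=\exp\Big(\tfrac12\operatorname{tr}(UA)+\tfrac N{4D}\operatorname{tr}U^2\Big)+O(N^{-1/2}).\end{aligned}$$
In the error, each coefficient of degree $j$ in $U$ is a polynomial of degree at most $j$ in $A$, with coefficients $O(N^{-1/2})$.

Thus one linear map takes $\mathcal M_{\tilde A}$ to $\mathcal M_{g_S}$ in both models, and it is within $O(n^{-1/2})$ of multiplication by $\exp(\frac N{4D}\operatorname{tr}U^2)$. It commutes with multiplication by $\Phi$ up to $O(\delta n^{-1/2})=O(\eta)$. Hence
$$\mathcal M'_{g_S}-\mathcal M_{g_S}=\Phi\,\mathcal M_{g_S}+O(\eta).\tag{6}$$

**Step 4: identification.** Put $\mathcal T_j=N^{-j/2}:\!\operatorname{tr}G_S^j\!:$. Tilting $\gamma^r$ by $e^{\operatorname{tr}(Ug_S)/2}$ gives the rows of $x_S$ the covariance $I+\Theta=(I-U/\sqrt N)^{-1}$. Under this law, the mean of a Wick monomial is its sum over complete pairings, computed with $\Theta$.

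In $:\!\operatorname{tr}G_S^j\!:$, pairing the two factors of every inner product contributes $N^j\operatorname{tr}\Theta^j$. Every other pairing has at most $j-1$ free coordinate sums. Since $\Theta=U/\sqrt N+O(1/N)$,
$$\mathbb E_\gamma\big[\mathcal T_je^{\operatorname{tr}(Ug_S)/2}\big]=\operatorname{tr}(U^j)\,\mathcal M_{g_S}+O(N^{-1/2}).$$
Let $R=P-\sum_j(kb^j/j)\mathcal T_j$, with $j$ ranging as in $\Phi$. By (5) and (6), $R$ has inner product $O(\eta)$ with every monomial in $g_S$ of degree at most $J$. Lemma B.3(1) gives $\|R\|_2=O(\eta)$, so $R$ is small.

Finally, $\mathcal T_j$ is a sum of polynomials $h_\Gamma$ over closed walks of length $j$ in $S$. By (2), walks that visit fewer than $t$ vertices contribute a small polynomial. The other walks define $\delta h$. □

### B.5 Cancelling the Leading Term

**Lemma B.6.** *For $0\le\kappa\le1$, there is a tame law of $(x_1,\dots,x_n,w_1,\dots,w_n)$ with the following marginals. On good tuples of at most $t$ vectors the density is $1+(\text{small})+O(N^{-t-1})$, except that tuples with one $w$ and $t-1$ of the $x_i$ have the additional term $-\kappa\delta h^*(w,x_S)$. The symmetrization of $h^*$ is $h$.*

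*Proof.* Root each graph in $h$ at a centroid of one of its spanning trees. Deleting any other vertex then leaves the root in a component with at least $t/2$ vertices. Define $h^*$ by making the root the first argument of each $h_\Gamma$ and averaging over the order of the other arguments.

Draw the $x_i$ independently from $\gamma$, and put
$$\zeta(w)=n^{-(t-1)/2}\sum_{|T|=t-1}h^*(w,x_T),\qquad\theta=-\kappa\delta n^{(t-1)/2}.$$
Orthogonality gives $\|\zeta\|_2\le C$, and (2) gives $|\theta|\le\tau$. Let $f=\theta\zeta\mathbf 1_{|\theta\zeta|\le1/2}$. Given the $x_i$, draw the $w_j$ independently with density $1+f-\int f\,d\gamma\in[0,2]$. The resulting law is tame.

We have $\int\zeta\,d\gamma=0$. By Lemma B.3(2) and Hölder's inequality, the density at a good tuple $(w_R,x_S)$ with $|R|+|S|\le t$ differs negligibly from
$$\mathbb E_\gamma\Big[\prod_{j\in R}(1+\theta\zeta(w_j))\ \Big|\ w_R,x_S\Big].$$
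A term with one factor $\zeta$ vanishes unless $|S|=t-1$, when it equals $-\kappa\delta h^*$. It remains to show that terms with $\rho\ge2$ factors are small.

**Expansion.** Such a term is $\theta^\rho n^{-\rho(t-1)/2}$ times a sum of products $h_{\Gamma_1}\cdots h_{\Gamma_\rho}$, with bounded coefficients. The graphs have distinct roots among the $w_j$, and their other vertices are among the $x_i$.

Apply (G4). Matched half-edges sit at the same vertex and belong to different graphs. They join the edges into paths and cycles. A path contracts to one inner product, and a cycle, which has at least two edges, gives a factor $N$. Each matching thus contributes $N^{-\omega/2}h_{\Gamma'}$ for some $\Gamma'$, where
$$\omega=\sum_{\text{paths}}(\text{length}-1)+\sum_{\text{cycles}}(\text{length}-2).$$

Call a vertex *surviving* if it has an unmatched half-edge. The survivors are the vertices of $\Gamma'$ and include all roots. Conditional expectation kills the term unless every survivor belongs to $(w_R,x_S)$. So there are at most $t$ survivors.

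Suppose $q$ of the $x$-vertices in use survive and $u$ do not. Let $c_v$ count the graphs containing $v$, and set $\chi=\sum_{v\text{ surviving}}(c_v-1)$. A nonsurviving vertex has $c_v\ge2$, so $\rho(t-1)\ge2u+q+\chi$. Sum over the $O(n^u)$ placements of the nonsurviving vertices and use $N\ge n$. This leaves a polynomial in $\rho+q$ vectors, of norm at most
$$C\tau\,n^{-(q+\chi+\omega)/2}.$$
It suffices to prove that $\chi+\omega\ge\rho$.

**Counting.** For each survivor $v$, divide $c_v-1$ equally among the graphs containing it. For each path, divide its contribution to $\omega$ equally among its edges. A graph receives at least $1/2$ for each survivor it shares with another graph. It also receives at least $1/2$ for each of its edges on a path of length at least two.

Since $q\le t-2$, every graph has a nonsurviving vertex. Being connected with even degrees, it has at least two *crossing* edges, which join a survivor to a nonsurvivor. If the surviving end of a crossing edge is unshared, the edge is unmatched at that end and matched at the other. It then lies on a path of length at least two.

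Hence a graph receives at least 1, unless it has exactly one shared survivor $v$ and all its crossing edges end at $v$. Such an exceptional graph still receives at least $1/2$. After $v$ is deleted, the component of its root consists of unshared survivors, and it has at least $t/2$ vertices by the choice of root.

Two exceptional graphs would thus give at least $t+1$ survivors, which is impossible. Therefore $\chi+\omega\ge\rho-1/2$. The left side is an integer, so $\chi+\omega\ge\rho$. □

### B.6 Exact Independence

Take $n$ vectors from the planted law and, independently, the $2n$ vectors of Lemma B.6 with
$$\kappa=\binom nt\Big/\Big(n\binom n{t-1}\Big)\le1.$$
Permute all $m=3n$ vectors uniformly. The resulting law $\bar\nu$ is exchangeable and tame.

Its $t$-marginal density is an average of products of the densities in Lemmas B.5 and B.6. Products of small polynomials in disjoint sets of vectors are small. The number $\kappa$ is the ratio of the probabilities of drawing $t$ planted vectors and of drawing one $w$ with $t-1$ auxiliary $x_i$. The terms $\delta h$ and $-\kappa\delta h^*$ therefore cancel. On good $t$-tuples, $\bar\nu$ has density
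$$1+P+O(N^{-t-1})$$
for a small symmetric polynomial $P$.

For a symmetric function $f$ of $t$ vectors, write its Hoeffding decomposition as $f=\sum_{T\subseteq[t]}f_{|T|}(x_T)$, where $f_j$ has mean zero in each argument. Extend it to $m$ vectors by
$$\hat f=\sum_{T\subseteq[m],\ |T|\le t}f_{|T|}(x_T).$$
Then
$$\mathbb E_\gamma[\hat f\mid x_{[t]}]=f,\qquad\|\hat f\|_\infty\le Cm^t\|f\|_\infty,\qquad\|\hat f\|_2^2=\sum_j\binom mj\|f_j\|_2^2.$$
In particular, $\|\hat P\|_2\le C\tau$.

Let $\mathcal G$ be the event that the whole family is good, and define the signed measure
$$\sigma=\mathbf 1_{\mathcal G}\,\bar\nu+\big(\mathbf 1_{\mathcal G^c}-\hat P\,\mathbf 1_{\mathcal G}\mathbf 1_{|\hat P|\le1/2}\big)\gamma^m.$$
Write its $t$-marginal density as $1+e$. On tuples that are not good, $e=0$. On good tuples, Lemma B.3(2) and (3) remove the restrictions at negligible cost, so $e=O(N^{-t-1})$. Consequently $\|\hat e\|_\infty\le1/2$ for large $N$, and
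$$\pi=\tfrac12\sigma+\tfrac12(1-\hat e)\gamma^m\ \ge\ \tfrac12\mathbf 1_{\mathcal G}\,\bar\nu\ \ge\ 0.$$

Every $t$-marginal of $\pi$ has density $\frac12(1+e)+\frac12(1-e)=1$. Thus $\pi$ is a probability law of exactly $t$-wise independent standard Gaussian vectors. Since $\bar\nu(\mathcal G)=1-o(1)$, its corank is at least $k$ with probability at least $1/2-o(1)$. Lemma B.1 raises this probability to one using $O(n)$ vectors, which proves Theorem 4.4. □
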